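# Optimization problems with 2-regular equality constraints: inverse sensitivity theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions of $s$ real parameters are local optimal value functions of smooth equality-constrained problems, assuming that the unperturbed solution satisfies quadratic growth and that the constraints are 2-regular there, with a nontrivial tangent cone. In finite dimensions, these are exactly the lower semicontinuous functions whose increment lies between $-C\|\sigma\|^{1/2}$ and $C\|\sigma\|$. If Lagrange multipliers are required to exist, the lower bound becomes $-C\|\sigma\|$. Thus the bounds of Arutyunov and Izmailov have an exact converse. Corank $s+2$ suffices for $s\notin\{1,2,4,7\}$, and no smaller corank does. Data of degree two give exactly the semialgebraic functions in these classes. In a separable Hilbert space, under strong 2-regularity, lower semicontinuity is replaced by the Souslin property of the epigraph. In finite dimensions, we also characterize the linear images of the solution sets when multipliers exist, and the optimal values of the two adjoint problems when their regular feasible points are dense.

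**Key words.** inverse problem – optimal value function – abnormal point – 2-regularity – adjoint problem – semialgebraic function

## 1. Introduction. The direct and the inverse problem

Sensitivity theory derives properties of the optimal value from assumptions on the problem. Here we go the opposite way. We fix the assumptions under which Arutyunov and Izmailov [1] studied abnormal equality constraints, and we find all the optimal value functions compatible with them.

Let $\Sigma=\mathbf R^s$ and $Y=\mathbf R^l$. Let $X$ be a real separable Hilbert space, *finite-dimensional unless stated otherwise*. Consider the problem

$$\begin{array}{l}\text{minimize } f(\sigma,x)\\ \text{subject to } x\in D(\sigma)=\{x\in X\mid F(\sigma,x)=0\},\end{array}\tag{1}$$

where $f:\Sigma\times X\to\mathbf R$ and $F:\Sigma\times X\to Y$ are of class $C^\infty$. The base parameter value is $0$, the solution under study is $0\in D(0)$, and $f(0,0)=0$. For a small closed ball $B$ centered at $0$, set

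$$\omega(\sigma)=\inf_{x\in D(\sigma)\cap B}f(\sigma,x),$$

and let $S(\sigma)$ be the set where the infimum is attained. Subscripts denote partial derivatives at $(0,0)$. With $L=f+\langle\lambda,F\rangle$, the set of Lagrange multipliers is $\Lambda=\{\lambda\mid L_x=0\}$. The *quadratic growth condition* (QGC) asks for $\gamma>0$ such that

$$f(0,x)\ge\gamma\|x\|^2\quad\text{for all } x\in D(0)\text{ near }0.\tag{2}$$

In the normal case, when $F_x$ is onto, QGC makes the implicit function theorem applicable to the Lagrange system, and $\omega$ is smooth near $0$. Every smooth function vanishing at $0$ obviously occurs.

For the abnormal case, suppose that QGC holds and that the constraints are 2-regular with a nontrivial tangent cone. We call such problems *admissible* (Definition 1). The following is known about them.

- The function $\omega$ is lower semicontinuous, because $B$ is compact.
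- By [1, Theorems 7 and 9], near $0$ the function $\varphi=\omega$ satisfies
$$-C\|\sigma\|^{1/2}\le\varphi(\sigma)\le C\|\sigma\|\tag{3}$$
for some $C>0$.
- If $\Lambda\ne\emptyset$, then by [1, Theorems 5 and 12] it satisfies
$$-C\|\sigma\|\le\varphi(\sigma)\le C\|\sigma\|.\tag{4}$$
- Along a direction for which an additional density assumption holds, the leading term of $\omega$ is governed by one of two adjoint problems [1, Propositions 2–4 and 6].

The asymmetry in (3) is peculiar to equality constraints. It suggests that admissibility might have further consequences, such as continuity of $\omega$ near $0$, or the existence of a leading term in at least one direction. *Does it imply anything else about $\omega$?* The next example indicates the answer.

*Example 1.* Let $s=1$. Take a closed set $Z\subset\mathbf R_+$ containing $0$, and a smooth function $\rho\ge0$ on $\mathbf R$ with zero set $Z$. For $x=(z,u,v,e)\in\mathbf R^4$, minimize $z+u^2$ subject to

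$$z^2+uv=\sigma,\qquad v^2+e^2-u^2+\rho(z^2)=0,\qquad uz=0.$$

The set $D(0)$ consists of the two lines $z=v=0$, $e=\pm u$, and the problem is admissible. Feasible points with $u=0$ have $v=e=0$ and $z^2=\sigma\in Z$. Those with $u\neq0$ have $z=0$ and $u^2\ge|\sigma|$. It follows that $\omega(\sigma)=-\sigma^{1/2}$ on $Z$, and $\omega(\sigma)=|\sigma|$ elsewhere.

We show that lower semicontinuity and (3), or (4) when multipliers exist, are the *only* restrictions on $\omega$ (Theorem 1). Theorems 2–4 give the corresponding characterizations for polynomial data, for Hilbert spaces, and for solution sets.

There is also a threshold. If the right-hand sides of all constraints, or of all but one, are perturbed independently, then $\omega$ has a leading term in almost every direction (Theorem 5). If two are left unperturbed and $s\notin\{1,2,4,7\}$, then every function in the classes above occurs. Finally, Theorem 6 describes the optimal values of the adjoint problems.

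Later work on degenerate constraints, such as [2], [9], is concerned with direct estimates. Inverse results are known in other settings. Baes, Diehl and Necoara [4] represent continuous mappings by parametric convex programs. Closest to the present paper, Bolte, Le, Pauwels and Vaiter [7] represent lower semicontinuous and semialgebraic functions by smooth and polynomial bilevel programs. We use the same classical means of encoding a function: Whitney's description of closed sets as zero sets, and polynomial descriptions of semialgebraic sets.

Such an encoding produces degenerate equations. The difficulty here is to retain 2-regularity, which guarantees solvability under every small perturbation, and to do so with the least corank. Our starting point is the pair of constraints in [1, Example 2].

## 2. Preliminaries

### 2.1. Admissible problems and the direct estimates

Let $K=\ker F_x$ and $Y_2=(\operatorname{im}F_x)^\perp$, and let $P$ be the orthogonal projector onto $Y_2$. The number $r=\dim Y_2$ is the *corank*. Define

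$$Q:K\to Y_2,\quad Q(\xi)=\tfrac12PF_{xx}[\xi,\xi],\qquad M=-PF_\sigma,$$

$$T(d)=\{\xi\in K\mid Q(\xi)=Md\},\qquad T=T(0).$$

An element $\xi\in K$ is *regular* if $Q'(\xi)K=Y_2$. This is 2-regularity with respect to $\xi$ in the sense of [1].

Set $\Phi(\xi)=F_x\xi+\frac12PF_{xx}[\xi,\xi]$. The constraints are *strongly 2-regular* if the operators $\Phi'(\xi)$ have uniformly bounded right inverses for all unit $\xi\in X$ with $\|\Phi(\xi)\|$ small enough. In finite dimensions, this means that every $\xi\in T\setminus\{0\}$ is regular.

**Definition 1.** *Problem (1) is* admissible *if QGC holds, $T\neq\{0\}$, and the constraints are strongly 2-regular. It* realizes *a function $\varphi$ if, for every sufficiently small ball $B$, we have $\omega=\varphi$ near $0$.*

We use three known facts about admissible problems. They hold also when $\dim X=\infty$.

- **(F1)** ([3]; [1, Theorem 3]) For $x\ne0$ near $0$, $\operatorname{dist}(x,D(0))\le C\|F(0,x)\|/\|x\|$.
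- **(F2)** ([1, Theorem 7 and Lemma 1]) Near $0$, $\omega(\sigma)\le C\|\sigma\|$. Moreover, $T(d)\ne\emptyset$ for all $d$.
- **(F3)** ([1, Theorem 4]) If $\xi\in T(d)$ is regular, there is an arc $x(t)=t^{1/2}\xi+O(t)\in D(td)$ for small $t\ge0$.

**Lemma 1.** *Assume that problem (1) is admissible, with $\dim X\le\infty$, and that $B$ is small enough.*

*Then there exist $C,c>0$ such that, for $\sigma$ near $0$ and $x\in D(\sigma)\cap B$,*

$$f(\sigma,x)\ge-C\big(\|\sigma\|+\min\{\|x\|,\ \|\sigma\|/\|x\|\}\big),\tag{5}$$

*where the minimum is $0$ for $x=0$. If $\Lambda\neq\emptyset$, then also*

$$f(\sigma,x)\ge c\|x\|^2-C\|\sigma\|.\tag{6}$$

*In particular, $\omega$ satisfies (3), and it satisfies (4) if $\Lambda\ne\emptyset$.*

*Proof.* We have $\|F(0,x)\|\le C\|\sigma\|$. By (F1) and the inclusion $0\in D(0)$, there exists $\tilde x\in D(0)$ with

$$\|x-\tilde x\|\le2\|x\|,\qquad\|x\|\,\|x-\tilde x\|\le C\|\sigma\|.$$

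For small $B$, (2) applies to $\tilde x$. Now (5) follows from the Lipschitz continuity of $f$.

If $\lambda\in\Lambda$, the derivative of $L(0,\cdot)$ is $O(\|x\|)$ on the segment $[x,\tilde x]$. Hence

$$f(\sigma,x)=L(\sigma,x)\ge L(0,\tilde x)-C\|\sigma\|\ge\gamma\|\tilde x\|^2-C\|\sigma\|.$$

Since $\|x\|^2\le2\|\tilde x\|^2+C\|\sigma\|$, this gives (6). The last assertion follows from (5), (6) and (F2). □

The optimal values of the first and second *adjoint problems* of [1] are

$$\omega_1(d)=\inf_{\xi\in T(d)}\langle f_x,\xi\rangle,\qquad\omega_2(d)=\inf_{\xi\in T(d)}q(d,\xi),$$

where $q(d,\xi)=\langle L_\sigma,d\rangle+\frac12L_{xx}[\xi,\xi]$ is defined when $\Lambda\ne\emptyset$, using any $\lambda\in\Lambda$. Since $T(d)=-T(d)\neq\emptyset$, we have $\omega_1\le0$. The density assumption of [1] is the following.

**(D)** *Regular elements are dense in $T(d)$.*

The next statement is a minor extension of [1, Propositions 4 and 6].

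**Proposition 1.** *Assume that problem (1) is admissible and that (D) holds for a given $d$.*

*Then, as $t\to0+$,*

$$\omega(td)/t^{1/2}\to\omega_1(d),\qquad\text{and}\qquad\omega(td)/t\to\omega_2(d)\ \text{ if }\Lambda\ne\emptyset.\tag{7}$$

*Proof.* Along the arc in (F3), $f=t^{1/2}\langle f_x,\xi\rangle+o(t^{1/2})$. If $\Lambda\neq\emptyset$, then also $f=L=tq(d,\xi)+o(t)$. With (D), this gives the upper estimates.

Let $t_k\to0+$, $x^k\in S(t_kd)$, and $\xi^k=x^k/t_k^{1/2}$. The Taylor expansions of $F$ and $PF$ show that all limit points of $\{\xi^k\}$ lie in $T(d)$. Along convergent subsequences, the same expansions of $f$ and $L$ give the lower estimates. If $\|\xi^k\|\to\infty$, then (5) gives $\liminf\omega(t_kd)/t_k^{1/2}\ge0\ge\omega_1(d)$. When $\Lambda\ne\emptyset$, this last case is excluded by (6) and (F2). □

### 2.2. Some facts on the representation of sets

**(S1)** Every closed subset of a separable Hilbert space is the zero set of a nonnegative $C^\infty$ function that is flat on it, meaning that all its derivatives vanish there. This is Whitney's construction: write the complement as a countable union of open balls, and add the corresponding radial bump functions with rapidly decreasing weights.

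**(S2)** Every closed semialgebraic set has the form $\bigcup_i\bigcap_j\{p_{ij}\ge0\}$, with finitely many polynomials $p_{ij}$ [6, Section 2.7]. If $h_1,h_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $h_1$ vanishes wherever $h_2$ does, then $|h_1|^\nu\le C|h_2|$ for some positive integer $\nu$ [6, Section 2.6].

**(S3)** A subset of $\mathbf R^k$ is *Souslin* (or analytic) if it is the projection of a closed subset of $\mathbf R^k\times\mathbf N^{\mathbf N}$. Projections of Borel subsets of $\mathbf R^k\times X$ are Souslin. The class is preserved by countable unions, countable intersections and continuous preimages [10, Section 14]. Its relevance to parametric infima is classical [5, Chapter 7].

**(S4)** A polynomial system in $x$ can be rewritten with degree at most two. For each monomial $x^\alpha$ of degree at least two, up to the degree of the system, fix a factorization $x^\alpha=x_ix^{\alpha'}$. Add a variable $t_\alpha$ and the equation $t_\alpha=x_it_{\alpha'}$, where $t_{\alpha'}$ means $x^{\alpha'}$ if $|\alpha'|=1$. In the original equations, replace each $x^\alpha$ with $|\alpha|\ge3$ by $x_it_{\alpha'}$. The added equations define $t$ as a polynomial function of $x$, and their Jacobian with respect to $t$ is invertible everywhere.

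## 3. Prescribed optimal values and solutions

Let $m=m(s)$ be the least integer $m\ge s$ of the form $3i+5j$, with $i,j\ge0$. Then $m=s$ unless $s\in\{1,2,4,7\}$. We identify $\Sigma$ with $\mathbf R^s\times\{0\}\subset\mathbf R^m$. Throughout this section, $\varphi$ is a real function defined near $0\in\Sigma$.

**Theorem 1.** *The function $\varphi$ is realized by an admissible problem if and only if, near $0$, it is lower semicontinuous and satisfies (3). It is realized by an admissible problem with $\Lambda\neq\emptyset$ if and only if, near $0$, it is lower semicontinuous and satisfies (4).*

*In both cases, the problem can be taken in the form*

$$\text{minimize } f(x)\quad\text{subject to}\quad Q(x)+R(x)=(\sigma,0,0)\in\mathbf R^{m+2},$$

*where $f$ is a polynomial of degree two, $Q$ is a quadratic mapping, and $R$ is flat at $0$. In each case, $f$ and $Q$ depend only on $s$ and $C$.*

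Thus, for these problems, even the entire Taylor series of the data gives no further information on $\omega$ within the stated bounds.

**Theorem 2.** *For problems with polynomial data, both equivalences of Theorem 1 hold with "lower semicontinuous" replaced by "lower semicontinuous and semialgebraic". Polynomials of degree at most two suffice, with $\sigma$ entering only the right-hand sides of the constraints.*

**Theorem 3.** *If $X$ may be infinite-dimensional, both equivalences of Theorem 1 hold with lower semicontinuity replaced by the condition that the epigraph of $\varphi$ over some closed ball centered at $0$ is Souslin. Here $m+3$ constraints suffice.*

The proofs rest on two lemmas. The first provides a quadratic mapping on whose fibers one objective function takes all the required values.

**Lemma 2.** *There exist a quadratic mapping $H:\mathbf R^k\to\mathbf R^m$ with $k\ge4$, a linear form $a$ on $\mathbf R^k$, and $\beta\ge2$ such that*

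$$\|z\|^2\le\|H(z)\|\le\beta\|z\|^2,\tag{8}$$

*and every fiber $H^{-1}(p)$ is connected and contains a point with $a(z)^2\ge(\beta+1)\|p\|$.*

*Proof.* First let $m\in\{3,5\}$ and $k=2m-2$. Consider the Hopf mapping

$$H_0(\zeta_1,\zeta_2)=(|\zeta_1|^2-|\zeta_2|^2,\ 2\zeta_1\bar\zeta_2)$$

of two complex or two quaternionic variables. It satisfies $\|H_0(z)\|=\|z\|^2$ and restricts to a submersion $S^{k-1}\to S^{m-1}$. Set

$$H(z)=H_0(z)+\varepsilon(z_1^2,\dots,z_m^2),\qquad a(z)=z_k.$$

For small $\varepsilon$, $H$ has no nontrivial zeros, and $H/\|H\|:S^{k-1}\to S^{m-1}$ is a submersion, hence a fiber bundle. Its fibers are connected, since the total space is connected and the base is simply connected. Consequently, $H$ is a submersion outside $0$, and for $p\neq0$ the set $H^{-1}(p)$ is a compact connected manifold of dimension $m-2$.

Restrict the $m$ components of $H$ to $z_{m+1}=\dots=z_k=0$. Their resultant is a polynomial in $\varepsilon$, whose leading coefficient is the nonzero resultant of $z_1^2,\dots,z_m^2$. Choose a small $\varepsilon$ that is not a root. For fixed $z_{m+1},\dots,z_k$, the system $H(z)=p$ then has no complex solutions at infinity, so it has finitely many solutions. Hence the semialgebraic set $H^{-1}(p)\cap\ker a$ has dimension at most $k-1-m=m-3$.

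It follows that $\max\{a(z)^2\mid H(z)=p\}>0$ for $p\ne0$. This maximum is lower semicontinuous in $p$, because $H$ is a submersion. By compactness and homogeneity, it is at least $c\|p\|$ for some $c>0$.

For general $m$, take a direct product of these mappings and the sum of the linear forms. The fibers are products of connected symmetric sets, so the same properties hold. It remains to multiply $H$, and then $a$, by suitable constants. □

According to whether (3) or (4) is under consideration, set

$$g(z)=\beta\|z\|^2+a(z)\qquad\text{or}\qquad g(z)=\beta\|z\|^2-a(z)^2.\tag{9}$$

The fiber $H^{-1}(p)$ is connected and symmetric, so it contains a zero of $a$. At this point, $g\ge\|p\|$. It also contains a point with $a(z)\le-((\beta+1)\|p\|)^{1/2}$, and $\|z\|^2\le\|p\|$ throughout the fiber. Therefore, for small $p$,

$$g(H^{-1}(p))\supset[-\|p\|^{1/2},\|p\|]\qquad\text{or}\qquad g(H^{-1}(p))\supset[-\|p\|,\|p\|],\tag{10}$$

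respectively.

The second lemma imposes degenerate equations on these fibers without losing admissibility. Let $E$ be a separable Hilbert space, and write $w=(z,y)\in\mathbf R^k\times E$. Given smooth $G:\mathbf R^k\times E\to\mathbf R^j$ and $\rho:\mathbf R^k\times E\to\mathbf R_+$, consider the following problem in $x=(w,u,v)$, where $u\in\mathbf R$ and $v\in\mathbf R^{m+j}$:

$$\begin{array}{ll}\text{minimize}&g(z)+\beta u^2\\ \text{subject to}&(H(z)-\sigma,\ G(w))+uv=0,\\&\|v\|^2-u^2+\rho(w)=0,\qquad u\,a(z)=0.\end{array}\tag{11}$$

**Lemma 3.** *Assume that $G(0)=0$ and $G'(0)=0$, and that $\rho$ vanishes at $0$ with its first two derivatives. Assume also that $\hat H(w)=(H(z),\frac12G''(0)[w,w])$ satisfies $\|\hat H(w)\|\ge c\|w\|^2$ for some $c>0$.*

*Then (11) is admissible, and $\Lambda\ne\emptyset$ for the second choice in (9). Its feasible points with $u=0$ are given by*

$$v=0,\quad H(z)=\sigma,\quad G(w)=0,\quad\rho(w)=0.$$

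*At all other feasible points, the objective function is at least $\|\sigma\|$.*

*Proof.* The description of the points with $u=0$ follows from $\rho\ge0$. At every feasible point, $\|v\|\le|u|$. If $u\neq0$, then $a(z)=0$, and the objective function equals

$$\beta(\|z\|^2+u^2)\ge\|H(z)\|+|u|\,\|v\|\ge\|\sigma\|.$$

If $\sigma=0$ and $x$ is feasible and small, then $\frac c2\|w\|^2\le\|(H(z),G(w))\|\le u^2$. Hence $\|x\|^2\le Cu^2$, and the same expression for the objective function gives QGC. For the second choice of $g$, the objective function has zero derivative at $0$, so $0\in\Lambda$.

Here $F_x=0$, and

$$\Phi(w,u,v)=Q(w,u,v)=\big(\hat H(w)+uv,\ \|v\|^2-u^2,\ u\,a(z)\big).$$

Any $w\ne0$ with $a(z)=0$, together with $u=\|\hat H(w)\|^{1/2}$ and $v=-\hat H(w)/u$, gives a nonzero element of $T$.

Suppose that strong 2-regularity fails. Then there are sequences of unit vectors $\xi=(w,u,v)$ and $(\lambda,\alpha,\mu)\in\mathbf R^{m+j}\times\mathbf R\times\mathbf R$, whose index we omit, such that

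$$Q(\xi)\to0,\qquad Q'(\xi)^*(\lambda,\alpha,\mu)\to0.$$

If $u\to0$ along a subsequence, then $v\to0$ and $w\to0$ along it, which is impossible. Thus $\liminf|u|>0$. The components corresponding to $v$, $u$ and $w$ give

$$u\lambda+2\alpha v\to0,\qquad\langle\lambda,v\rangle-2\alpha u+\mu a(z)\to0,\qquad\hat H'(w)^*\lambda+\mu u\,a\to0.$$

Take the inner product of the first relation with $v$, and subtract $u$ times the second. Since $ua(z)\to0$, we obtain $2\alpha(\|v\|^2+u^2)\to0$. Hence $\alpha\to0$. The first relation now gives $\lambda\to0$, and the third gives $\mu\to0$. This is a contradiction. □

*Proof of Theorems 1–3.* The bounds are necessary by Lemma 1. In finite dimensions, $\omega$ is lower semicontinuous. For polynomial data, it is semialgebraic by the Tarski–Seidenberg theorem. In a separable Hilbert space, each set $\{(\sigma,c)\mid\omega(\sigma)<c+1/n\}$ is the projection of a Borel set. The epigraph of $\omega$ is their intersection, so it is Souslin.

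For sufficiency, we may assume that $C=1$, since the objective function can be rescaled. Take a small closed ball $U\subset\Sigma$ centered at $0$, and set

$$A=\{z\in\mathbf R^k\mid H(z)\in U,\ g(z)\ge\varphi(H(z))\}.$$

This is the preimage of the epigraph of $\varphi|_U$ under $(H,g)$. It is therefore closed, closed and semialgebraic, or Souslin in the three respective settings, and it contains $0$. By (10),

$$\min\{g(z)\mid z\in A,\ H(z)=\sigma\}=\varphi(\sigma)\le\|\sigma\|\qquad\forall\,\sigma\in U.$$

It suffices to find $G$ and $\rho$ as in Lemma 3 such that

$$\{w\mid G(w)=0,\ \rho(w)=0\}\text{ projects onto }A,\text{ and on this set }y\to0\text{ as }z\to0.\tag{12}$$

Indeed, by (8), the feasible points with $u=0$ then lie in any given $B$ for all small $\sigma$. By Lemma 3, problem (11) realizes $\varphi$.

*Closed $A$.* Take $E=\{0\}$ and $j=0$, and let $\rho$ be the function given by (S1) for $A$. This proves Theorem 1.

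*Closed semialgebraic $A$.* Write $A=\bigcup_i\bigcap_n\{p_{in}\ge0\}$. Introduce complex variables $y_{in}$, and set

$$G_{in}(w)=y_{in}^2-\|z\|^4p_{in}(z)\in\mathbf C,\qquad\rho(w)=\prod_i\sum_n(\operatorname{Im}y_{in})^4.$$

The quadratic part of $G_{in}$ is $y_{in}^2$, so Lemma 3 applies. If $z\neq0$ and $G(w)=0$, then $y_{in}$ is real exactly when $p_{in}(z)\ge0$. If $z=0$, then $y=0$. This gives (12).

Now apply (S4) to the constraints. The new feasible set is the graph of $t=(x^\alpha)$ over the old one. The new derivative at $0$ has kernel $\{t=0\}$, and its image is the space of the added equations. Thus $Y_2$ and $Q$ are unchanged. So are admissibility, the existence of multipliers, and the realized function. This proves Theorem 2.

*Souslin $A$.* Take $E=l_2$ and $G(w)=\|y\|^2-\|z\|^2$. Let $\{e_{n,i}\}$ be an orthonormal system. The mapping

$$(i_n)\mapsto\sum_{n\ge1}2^{-n/2}e_{n,i_n}$$

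embeds $\mathbf N^{\mathbf N}$ as a closed subset of the unit sphere, since a sequence of images converges exactly when each $i_n$ is eventually constant. By (S3), $A$ is the projection of a closed set $\hat A$ of pairs $(z,e)$ with $\|e\|=1$.

The set $\{(z,\|z\|e)\mid(z,e)\in\hat A\}$ is closed: this is clear where $z\neq0$, and its only possible limit point with $z=0$ is $0$, which it contains. Take $\rho$ from (S1) for this set. Then the assumptions of Lemma 3 and (12) hold, proving Theorem 3. □

*Remark 1.* The alternative hypothesis (H2) of [1] can be added to the second equivalence of Theorem 1. It requires $h\in K$ such that $\langle\lambda,Q(h)\rangle<0$ for every nonzero $\lambda\in Y_2$ whose form $\langle\lambda,Q\rangle$ is nonnegative on a subspace of codimension at most $r$ in $K$.

To achieve this, introduce $p_i,q_i\in\mathbf R^{r+1}$ for $i=1,\dots,r-1$. Add $\sum_i(\|p_i\|^2+\|q_i\|^2)$ to the constraint containing $\rho$, and add $\varepsilon\langle p_i,q_i\rangle$ to the $i$-th remaining constraint. For $\varepsilon=0$, the proof of 2-regularity and of $T\ne\{0\}$ is unchanged. Both properties persist for small $\varepsilon>0$, by compactness and the implicit function theorem.

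Feasible points with $u=0$ are as before, with $p_i=q_i=0$. At the others, $|a(z)|\le\varepsilon|u|$ and $\|\sigma\|\le\beta\|z\|^2+(1+\varepsilon)u^2$. Since $\beta\ge2$, QGC and the last assertion of Lemma 3 persist. Finally, let $\alpha$ be the component of $\lambda$ at the constraint containing $\rho$. The codimension condition forces $\alpha\ge\varepsilon|\lambda_i|/2$ for all $i$, so $\alpha>0$. The unit vector of the $u$-axis serves as $h$.

When multipliers exist, the solutions can be prescribed together with the optimal value. This gives a converse to both estimates of [1, Theorem 12].

**Theorem 4.** *Assume that $\varphi$ is lower semicontinuous and satisfies (4), and let $\Gamma$ be a set-valued mapping from $\Sigma$ to $\mathbf R^n$.*

*Then the following are equivalent:*

(a) *There exist an admissible problem with $\Lambda\ne\emptyset$ that realizes $\varphi$, and a linear operator $\Pi:X\to\mathbf R^n$, such that $\Pi S(\sigma)=\Gamma(\sigma)$ near $0$.*

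(b) *Near $0$, the set $\Gamma(\sigma)$ is nonempty, its elements have norm at most $C\|\sigma\|^{1/2}$ for some constant $C$, and*

$$\sigma^k\to\sigma,\quad\varphi(\sigma^k)\to\varphi(\sigma),\quad\Gamma(\sigma^k)\ni\eta^k\to\eta\quad\Longrightarrow\quad\eta\in\Gamma(\sigma).$$

*Proof.* Assertion (a) implies (b) by (6), (F2) and the compactness of $B$.

Conversely, rescale so that $|\varphi(\sigma)|\le\|\sigma\|/2$. Take $y=(\eta,e)\in\mathbf R^n\times\mathbf R$ and $G(w)=\|y\|^2-C^2\beta\|z\|^2$. Let $Z$ be the closure of

$$\{w\mid G(w)=0,\ \sigma=H(z)\in U,\ g(z)=\varphi(\sigma),\ \eta\in\Gamma(\sigma)\}.$$

By (8) and (10), every pair $\sigma\in U$, $\eta\in\Gamma(\sigma)$ is represented in this set. On $Z$, lower semicontinuity gives $g(z)\ge\varphi(H(z))$. In the case of equality, (b) gives $\eta\in\Gamma(H(z))$.

Take $\rho$ from (S1) for $Z$, and set $\Pi x=\eta$ in (11). By Lemma 3, no point with $u\ne0$ is optimal for small $\sigma\ne0$, and $S(0)=\{0\}$. Assertion (a) follows. □

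## 4. The least corank

For $m=s$, the problem in Theorem 1 has exactly two unperturbed constraints. One would not be enough.

**Theorem 5.** *Assume that problem (1) is admissible and that $\operatorname{rank}M\ge r-1$.*

*Then (D), and hence (7), holds for almost all $d\in\Sigma$.*

*Proof.* If $M$ is onto, this is Sard's theorem, as noted in [1]. Otherwise, $\operatorname{im}M=\mu^\perp$ in $Y_2$ for some $\mu\neq0$. Since $Q$ has a regular zero, the form $\langle\mu,Q\rangle$ is indefinite. Let $Z\subset K$ be its zero cone, and let $W\subset Z$ be the kernel of the associated symmetric operator. Then $Z\setminus W$ is a nonempty smooth hypersurface, and $Q(Z)\subset\operatorname{im}M$.

By Sard's theorem, for almost all $d$ the point $Md$ is a regular value of both $Q|_{Z\setminus W}$ and $Q|_W$, regarded as mappings into $\operatorname{im}M$. Fix such a $d$, and let $\xi\in T(d)$.

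If $\xi\notin W$, then the image of $Q'(\xi)$ contains $\operatorname{im}M$ and is not annihilated by $\mu$. Hence $\xi$ is regular.

If $\xi\in W$, fix $h\in Z\setminus W$. For $\varepsilon\neq0$, we have $W+\varepsilon h\subset Z\setminus W$. Apply the implicit function theorem to the equation $Q(w+\varepsilon h)=Md$, with unknown $w\in W$ and values in $\operatorname{im}M$. It gives points of $T(d)\setminus W$ converging to $\xi$, and these are regular. □

**Corollary 1.** *For an admissible problem of corank $r\le2$, (7) holds for every $d$. For $r\le s+1$, it holds for some $d\ne0$.*

*Consequently, for $s\notin\{1,2,4,7\}$, the least corank that suffices to realize all functions in either class of Theorem 1 is $s+2$.*

*Proof.* If $Md=0$, then $T(d)=T$, and (D) follows from admissibility.

If $r\le2$ and $Md\ne0$, apply Theorem 5 with $\Sigma$ replaced by the line through $d$. Property (D) is invariant under positive scaling, so it holds for $d$.

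If $r\le s+1$, then either $\ker M\ne\{0\}$ or $\operatorname{rank}M=s\ge r-1$. This proves the second assertion.

Finally, extend $-\|\sigma\|^{1/2}\sin^2\ln\|\sigma\|$ and $\|\sigma\|\sin\ln\|\sigma\|$ by zero at the origin. These functions belong to the first and second class, respectively, and the corresponding limit in (7) exists for no $d\neq0$. Thus corank at least $s+2$ is needed, and Theorem 1 attains it. □

The first assertion is also sharp: Example 1 has corank three.

## 5. The adjoint problems

We now impose (D) in every direction, so that the limits (7) exist, and determine what these limits can be.

**Theorem 6.** *Consider admissible problems satisfying (D) for all $d\in\Sigma$, and let $\psi:\Sigma\to\mathbf R$.*

(a) *The equality $\omega_1=\psi$ holds for some such problem if and only if $\psi$ is continuous, semialgebraic, nonpositive, and positively homogeneous of degree $1/2$.*

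(b) *The equality $\omega_2=\psi$ holds for some such problem with $\Lambda\ne\emptyset$ if and only if $\psi$ is continuous, semialgebraic, and positively homogeneous of degree $1$.*

*In both cases, the constraints can be taken in the form $Q(x)=(\sigma,0)$ with a quadratic mapping $Q$, and the objective function can be taken of degree two.*

*Proof. Necessity.* Both functions are finite by Proposition 1 and Lemma 1. They are semialgebraic and homogeneous by definition, and $\omega_1\le0$. If $\xi\in T(d)$ is regular, then $T(d')$ has points near $\xi$ for $d'$ near $d$. With (D), this gives upper semicontinuity.

Substitute the arcs of (F3) into (5) and (6), and use (D). For nonzero $\xi\in T(d)$, we obtain

$$\langle f_x,\xi\rangle\ge-C\|d\|/\|\xi\|,\qquad q(d,\xi)\ge c\|\xi\|^2-C\|d\|,$$

the latter when $\Lambda\ne\emptyset$. Let $d^k\to d$, and let $\xi^k\in T(d^k)$ be optimal to within $1/k$. Limit points of $\{\xi^k\}$ belong to $T(d)$. For the second adjoint problem, this sequence is bounded. For the first, $\|\xi^k\|\to\infty$ implies $\liminf\omega_1(d^k)\ge0\ge\omega_1(d)$. This proves lower semicontinuity.

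*Sufficiency.* Set $\chi=-\psi^2$ in case (a), and $\chi=\psi$ in case (b). We first build a polynomial system with a compact solution set, using the Łojasiewicz inequality as in the theory of exact penalties [8]. We then homogenize it.

The graph of $\chi$ over the unit sphere is compact and semialgebraic. Write it as $\bigcup_i\bigcap_j\{p_{ij}(d,z)\ge0\}$, with $z\in\mathbf R$ and the same range of $j$ for all $i$. Define

$$N(d,z,y)=\|d\|^2\prod_i\sum_j\big(p_{ij}(d,z)-y_j^2\big)^2+(1-\|d\|^2)^2.$$

Then $N\ge0$ and $N(0,z,y)=1$. The zero set of $N$ is compact and projects onto the graph. Enclose it in a closed ball of radius $R_1$ centered at $0$. By (S2), on this ball,

$$|z-\chi(d)|^\nu\le\kappa^\nu N(d,z,y)$$

for some positive integer $\nu$ and some $\kappa>0$. With a complex variable $\zeta$ and real variables $b,c,e_1,\dots,e_4$, consider the system

$$\|d\|^2+z^2+\|y\|^2+e_1^2=R_1^2,\tag{13}$$

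$$\operatorname{Re}\zeta^{2\nu}=N(d,z,y),\qquad|\zeta|^2+e_2^2=R_2^2,\qquad b=z+2\kappa|\zeta|^2,\tag{14}$$

$$c\,(c^2+e_3^2+b)=0,\qquad c^2+e_3^2+e_4^2=R_3^2.\tag{15}$$

Here $R_2^{2\nu}$ exceeds the maximum of $N$ on the ball, and $R_3^2$ exceeds the maximum of $|b|$ under (13), (14). Write the system as $\Psi(d,\eta)=0$. Its solution set $V$ is compact and contains points with $d=0$. Since $N\le|\zeta|^{2\nu}$ on $V$,

$$b\ge\chi(d)+\kappa|\zeta|^2,\qquad c^2\le\max\{0,-b\}.\tag{16}$$

For each unit $d$, there is a point of $V$ with $\zeta=0$ and $b=\chi(d)$. In case (a), it can be chosen with $c=\psi(d)$. For $d=0$, we have $|\zeta|\ge1$, so $b\ge\kappa$ and $c=0$.

Fix $\sigma$, and consider $\Psi(\sigma/\tau^2,\eta)=0$ as a system in $(\tau,\eta)$, $\tau\ne0$. We claim that

$$\begin{array}{c}\text{its Jacobian is onto on a dense subset of its solutions,}\\ \text{and at every solution if }\sigma=0.\end{array}\tag{17}$$

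The Jacobian is block triangular, with the following diagonal blocks.

- The gradient of (13) in $(\tau,z,y,e_1)$ is nonzero. For $\sigma\ne0$, differentiate in $\tau$. For $\sigma=0$, use $(z,y,e_1)\ne0$.
- The derivative of (14) in $(\zeta,e_2,b)$ is onto if $\zeta\neq0$. This is clear for $e_2\ne0$. If $e_2=0$, then $0\le\operatorname{Re}\zeta^{2\nu}<|\zeta|^{2\nu}$, so the angular derivative of $\operatorname{Re}\zeta^{2\nu}$ is nonzero.
- The derivative of (15) in $(c,e_3,e_4)$ is onto unless $c=e_3^2+b=0$. This is clear for $c=0$. If $c\neq0$, then $c^2+e_3^2=-b<R_3^2$, so $e_4\ne0$, while the first equation has derivative $2c^2$ in $c$.

Neither exception occurs for $\sigma=0$. If $\zeta=0$, move $\zeta$ slightly along a ray on which $\operatorname{Re}\zeta^{2\nu}=0$, and adjust $e_2$ and $b$. System (15) retains a nearby solution: by the implicit function theorem if $c\ne0$, and without change if $c=0$. If now $c=e_3^2+b=0$, rotate $(e_3,e_4)$ slightly. This proves (17).

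The reduction (S4) preserves compactness and (17), so we may assume that $\deg\Psi\le2$. Take $R$ greater than the norm of every point of $V$. For $x=(\tau,\delta,\theta,e)$, impose the homogeneous quadratic constraints

$$\tau\delta=\sigma,\qquad\tau^2\Psi(\delta/\tau,\theta/\tau)=0,\qquad\|\delta\|^2+\|\theta\|^2+e^2-R^2\tau^2=0.$$

At a nonzero feasible point, $\|x\|^2=(1+R^2)\tau^2$, so $\tau\neq0$. Furthermore, $(d,\eta)=(\delta,\theta)/\tau\in V$, $\tau^2d=\sigma$, and $e\ne0$. In the coordinates $(\tau,d,\eta,e)$, the first and last equations can be solved regularly for $d$ and $e$. Hence (17) gives (D) for every direction, and regularity of every element of $T\setminus\{0\}\ne\emptyset$.

Both $\tau b$ and $\tau c$ are coordinates of $\theta$. In case (b), minimize the quadratic form $\tau^2b$. Then $0\in\Lambda$, and QGC holds because $b\ge\kappa$ for $d=0$. By (16), $\tau^2b\ge\psi(\sigma)$, and for $\sigma\neq0$ equality is attained with $\tau^2=\|\sigma\|$. Thus $\omega_2=\psi$.

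In case (a), minimize $\tau c+\tau^2$, whose linear part is $\tau c$. QGC holds because $c=0$ for $d=0$. By (16), $|\tau c|\le|\psi(\sigma)|$, and for $\sigma\neq0$ the value $\psi(\sigma)$ is attained with $\tau=\|\sigma\|^{1/2}$. Thus $\omega_1=\psi$. □

## 6. Examples

*Example 2.* Let $s=1$ and $\varphi(\sigma)=|\sigma|W(\sigma)$, where $W$ is continuous and nowhere differentiable. By Theorem 1 and Remark 1, $\varphi$ is realized by an admissible problem with five constraints, for which multipliers exist and (H2) holds.

*Example 3.* Let $s=1$ and $\varphi(\sigma)=-|\sigma|^\theta$, with rational $\theta\in(1/2,1)$. By Theorem 2, $\varphi$ is realized by an admissible problem with data of degree two. Thus every rational order between those of the two adjoint problems occurs.

*Example 4.* Let $Z\subset\mathbf R$ be a Souslin set that is not Borel in any neighborhood of $0$. Set $\varphi(\sigma)=-|\sigma|$ on $Z$, and $\varphi=0$ elsewhere. By Theorem 3, $\varphi$ is realized in a Hilbert space by an admissible problem with multipliers and six constraints. Thus $\omega$ need not be Borel measurable near the base value.

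*Example 5.* Let $s=2$ and $\psi(d)=|d_1d_2|^{1/2}$. Theorem 6 shows that the directional derivative of $\omega$ need not be Lipschitz continuous in the direction, even when (D) holds everywhere.

## 7. Concluding remarks

For admissible finite-dimensional problems, any general statement about the germ of $\omega$ alone must already follow from lower semicontinuity and (3), or from lower semicontinuity and (4) when multipliers exist. Stronger conclusions need further assumptions, such as the rank condition of Theorem 5 or the corank bounds of Corollary 1.

Two questions are not settled here. For $s\in\{1,2,4,7\}$, we have only shown that the least sufficient corank lies between $s+2$ and $m(s)+2$. Also, we have not characterized the optimal value function on the whole space $Y$ when all right-hand sides are perturbed. In that setting, Theorem 5 constrains its restriction to every hyperplane through $0$, while Theorem 1 allows its restriction to a subspace of codimension two to be prescribed, provided that $\dim Y-2\notin\{1,2,4,7\}$.
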